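\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\MM{\mathbb{M}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\mes{\operatorname{mes}}
\def\Av{\operatorname{Av}}
\def\Var{\operatorname{Var}}
\def\ee{\mathbf{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop*}{Proposition}
\theoremstyle{definition}
\newtheorem*{ex*}{Example}

\newcommand{\step}[1]{\par\vspace{2mm}\noindent{\bf Step #1:}}
\newcounter{remnr}
\newcommand{\rem}{\par\stepcounter{remnr}\vspace{2mm}\noindent{\bf \arabic{remnr}.} }

\begin{document}

\title{An arithmetic condition for Poisson asymptotics\\ of projections of the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
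Fix a direction with small coordinates, and observe the projections of the
vertices of the high-dimensional cube near a random location. If their pair
correlation is Poisson, and the coordinates of the direction satisfy few
approximate integer relations of two atypical kinds, then the local limit is
the Poisson process. Nothing is assumed about correlations of higher order.
This answers a question of Benjamini, Schramm and Sodin. We verify the
conditions for a deterministic direction given by a closed formula.
\end{abstract}

\section{Introduction}

Let $w\in\RR^d$ be a vector depending on $d\to\infty$, such that
\begin{equation}\label{eq:0}
|w|\to1~,\qquad \max_j|w_j|\to0~.
\end{equation}
For $x\in\ZZ^d$ put $E(x)=\sum_j(2x_j-1)w_j$. The projections of the cube
$\{\pm1\}^d$ onto $w$ are the $n=2^d$ numbers $E(x)$, $x\in\{0,1\}^d$. Their
limiting distribution has density $\phi(a)=(2\pi)^{-1/2}e^{-a^2/2}$ and
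distribution function $\Phi$. Near $a\in\RR$ they are described by
\[ \xi_a=\sum_{x\in\{0,1\}^d}\delta\big(\bullet-n(E(x)-a)\big)~. \]

Benjamini, Schramm and Sodin \cite{BSS} proved that $\xi_a$ is asymptotically
Poisson when $w$ is uniform on the sphere. They asked whether this persists for
$w$ proportional to $(\pm(1+\eps_1),\dots,\pm(1+\eps_d))$ with generic
$\eps_j$, and whether some natural arithmetic condition on the $\eps_j$
guarantees it. The signs only permute the projections, so nothing is random
once the $\eps_j$ are fixed. As usual for deterministic spectra, we therefore
choose the location $a$ at random.

The condition concerns the approximate integer relations among the $w_j$,
\[ R_s=\big\{v\in\ZZ^d\setminus\{0\} : |\<v,w\>|\le s2^{-d}\big\}~. \]
Let $\ell(v)$ be the number of non-zero entries of $v$, and $\ell^+(v)$ the
number of entries of modulus at least $2$. Call $v$ {\em ternary} if
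$\ell^+(v)=0$.

\begin{thm}\label{t:1}
Assume (\ref{eq:0}), and assume the following for every $s>0$.
\begin{itemize}
\item[\rm(A)] $\sum 2^{-\ell(v)}\to 2s/\sqrt\pi$, the sum being over ternary
$v\in R_s$.
\item[\rm(B)] For all $m\in\NN$ and $\eps>0$, $\sum 2^{-\ell(v)}d^{-\ell^+(v)}\to0$,
the sum being over $v\in R_s$ with $\max|v_j|\le m$, $\ell^+(v)\le m$ and
$|\ell(v)-d/2|\ge\eps d$.
\item[\rm(C)] For some $\eta>0$, the number of $v\in R_s\cap\{0,\pm1,\pm2\}^d$ with
$(\frac14-\eta)d\le \ell^+(v)\le\ell(v)\le(\frac14+\eta)d$ is $o(2^{(1/4-\eta)d})$.
\end{itemize}
Then, for every bounded Borel set $I$, integer $k\ge0$ and $f\in L^1(\RR)$,
\begin{equation}\label{eq:concl}
\int f(a)\,\1\{\xi_a(I)=k\}\,da\ \longrightarrow
\int f(a)\,e^{-\lambda(a)}\frac{\lambda(a)^k}{k!}\,da~,
\end{equation}
where $\lambda(a)=\phi(a)\mes I$. Moreover, the ordered projections
$E_1\le\dots\le E_n$ satisfy, for every $t>0$,
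\begin{equation}\label{eq:gaps}
n^{-1}\,\#\big\{i<n : n(\Phi(E_{i+1})-\Phi(E_i))>t\big\}\longrightarrow e^{-t}~.
\end{equation}
If $w$ is random, (\ref{eq:0}) holds in probability, and {\rm(A)--(C)} hold in
expectation, then (\ref{eq:concl}) and (\ref{eq:gaps}) hold in probability.
\end{thm}

Condition (A) says that the pair correlation is Poisson. Condition (B) says
that vertices with nearby projections are almost orthogonal, even after a few
randomly chosen coordinates are moved by bounded integers. Condition (C) will
exclude affine planes over $\mathbb F_2$ among such vertices. Each condition
counts single relations, whereas the $k$-point correlation counts compatible
families of $k-1$ relations. Thus, for the cube, two-point information of this
kind determines the whole local limit.

\begin{thm}\label{t:2}
Fix an integer $M\ge1$. Let $q=q(d)$ be a power of $5$ such that
$q/\sqrt d\to\infty$ and $q/d\to0$. With $\{\cdot\}$ denoting the fractional
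part, let
\[ W_j=M+\{2^j/q\}+2^{-j}~,\qquad 1\le j\le d~. \]
Then $w=W/|W|$ satisfies (\ref{eq:0}) and {\rm(A)--(C)}, and hence
(\ref{eq:concl}) and (\ref{eq:gaps}).
\end{thm}

That is, the explicit perturbation $\eps_j=(\{2^j/q\}+2^{-j})/M$, which can be
made arbitrarily small, produces exponentially distributed spacings.

\begin{ex*}
Let the $\eps_j$ be i.i.d., bounded, with a bounded density, and let
$w_j=(1+\eps_j)/\sqrt{d\,\EE(1+\eps_1)^2}$. Then
$\PP\{v\in R_s\}=O(\sqrt d\,2^{-d})$ uniformly in $v\ne0$. In expectation, (B)
follows from the binomial tail bound, and (C) holds because for small $\eta$ it
involves fewer than $2^{1.1d}$ vectors. The expected sum in (A) equals
$2^d\,\PP\{x\neq y,\ |\<x-y,w\>|\le s2^{-d}\}$, with $x,y$ independent and uniform in
$\{0,1\}^d$. Conditioning on $\ell(x-y)$ and applying the local limit theorem for
densities gives the limit $2s/\sqrt\pi$. So (\ref{eq:concl}) and
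(\ref{eq:gaps}) hold in probability for such generic perturbations.
\end{ex*}

\section{Proof of Theorem \ref{t:1}}

Moving $a$ by $2w_j$ translates the set of lattice points that project near $a$
by the basis vector $e_j$. We show that this symmetry, together with
orthogonality, forces the Poisson law. It is easiest to do so after passing to
infinite dimension.

Let $Q=\{0,1\}^\NN$, $B_m=\{-m,\dots,m\}^m\times\{0,1\}^\NN$, and
$X=\bigcup_{m\ge1} B_m\subset\ZZ^\NN$. Write $\Av_j$ for
$\lim_{L\to\infty}L^{-1}\sum_{j\le L}$. For a tuple $T$ of points of $X$ put
\[ \sigma_j(T)=\prod_{x\in T}(-1)^{x_j}~,\qquad \theta(T)=\Av_j\sigma_j(T)~. \]

\begin{prop*}
Let $\Xi$ be a random subset of $X$, finite in each $B_m$, and let
$N=\#(\Xi\cap Q)$. Let $\alpha$ be a random vector. Assume:
\begin{itemize}
\item[\rm(P1)] the law of $(\alpha,\Xi)$ is invariant under finite permutations of
the coordinates of $X$ and under the maps
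$\tau_j:(\alpha,\Xi)\mapsto(\alpha,\Xi-e_j)$;
\item[\rm(P2)] $\EE N^2<\infty$;
\item[\rm(P3)] almost surely, $\theta(x,y)=0$ for all distinct $x,y\in\Xi$;
\item[\rm(P4)] almost surely, $\theta(x,x',y,y')\neq1$ for all distinct
$x,x',y,y'\in\Xi$ such that $x'-x$ and $y'-y$ are ternary.
\end{itemize}
Then there is a random variable $Z\ge0$ such that $N\sim\mathrm{Pois}(Z)$
conditionally on $(\alpha,Z)$.
\end{prop*}

\begin{proof}
For $c\in\ZZ$ let
\[ S_j^c=\{y\in\Xi : y_j=c,\ y_i\in\{0,1\}\text{ for all }i\ne j\}~,
\qquad Y_j^c=\#S_j^c~. \]
Then $N=Y_j^0+Y_j^1$ and $Y_j^{c-1}\circ\tau_j=Y_j^c$. In particular
$Y_j^c\in L^2$. Let $\mathcal I$ be the $\sigma$-field of events invariant under
all $\tau_j$, and let $Z=\EE[N|\mathcal I]$. This variable is {\em symmetric},
i.e.\ invariant under finite permutations, and $\EE[Y_j^c|\mathcal I]=Z/2$.

For $k\ge0$ define a measure on triples $(\alpha,\Xi,T)$ by
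$\MM_kF=\EE\sum_TF(\alpha,\Xi,T)$, where $T$ runs over ordered $k$-tuples of
distinct points of $\Xi\cap Q$. For $b\in\{0,1\}$ let $\Omega_j^b$ be the set
where all points of $T$ have $j$-th coordinate $b$. Subtracting $e_j$ from both
$\Xi$ and $T$ gives a measure preserving map $\tau_j:\Omega_j^1\to\Omega_j^0$.

The measure $\MM_k$ is invariant under finite permutations, and it is finite on
the symmetric sets $\{N\le K\}$. The same is true with $B_m$ in place of $Q$,
for permutations of the coordinates $j>m$. All averages below are thus taken over
sequences that are exchangeable after finitely many terms are dropped, and they
exist almost everywhere by the strong law for such sequences. If permutations
act on non-negative or integrable functions $V_j$ by permuting the index, the
same law gives $\MM_k[G\Av_jV_j]=\MM_k[GV_1]$ for bounded symmetric $G\ge0$.

\step{1} {\em Averages over many points are invariant.} Call a symmetric
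function $G$ {\em slow} if $G\circ\tau_i=G$ almost everywhere on $\Omega_i^1$,
for every $i$. We claim that
\[ F^{b,c}=\Av_j\1_{\Omega_j^b}Y_j^c \]
is slow when $c\ge2$. For $i\ne j$ let
$V_{ij}=\1_{\Omega_j^b}\sum_{y\in S_j^c}\sigma_i(y)$. Restrict $\MM_k$ to
$\{N\le K\}$, so that $V_{ij}\in L^2$. For distinct $i,j,j'$, exchangeability gives
\[ \MM_k(\Av_jV_{ij})^2=\MM_k\,V_{ij}V_{ij'}=\MM_k\Av_iV_{ij}V_{ij'}=0~, \]
by (P3), since $S_j^c$ and $S_{j'}^c$ are disjoint. So the points with $y_i=0$ and
those with $y_i=1$ each contribute exactly half of $F^{b,c}$. The map $\tau_i$
turns the second half into the first. This proves the claim. For $k=0$ it
says that $\Av_jY_j^c$ is $\mathcal I$-measurable, and hence
\begin{equation}\label{eq:avj}
\Av_jY_j^c=Z/2\qquad(c\ge2)~.
\end{equation}

\step{2} {\em Averaging along one coordinate.} We show that
\begin{equation}\label{eq:avc}
\frac1L\sum_{l=1}^LY_j^{2l}\longrightarrow Z/2\quad\text{in }L^2(\PP)~.
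\end{equation}
By the mean ergodic theorem the limit exists and equals $Z/2+U_j$, where $U_j$ is
the orthogonal projection of $Y_j^0-Z/2$ onto the $\tau_j^2$-invariant functions.
For $i\ne j$, the variables $\sum_{y\in S_j^{2l}}\sigma_i(y)$, $l\ge1$, are
bounded in $L^2$. They are orthogonal, by averaging over $i$ and (P3). Their
Ces\`aro means therefore tend to zero, and $U_j\circ\tau_i=U_j$ follows as in Step~1.

Let $\beta(x)=\Av_jU_j\sigma_j(x)$. By (P3) and Bessel's inequality,
\[ \sum_{c\in\ZZ}\EE\sum_{x\in S_1^c}\beta(x)^2\le\EE\Av_jU_j^2<\infty~. \]
By $\tau_1$-invariance the terms on the left do not depend on $c$, so they
vanish. Thus $\beta=0$ on $\Xi\cap Q$. The same argument with $1$ in place of
$U_j$ shows that $\theta(x)=0$ for $x\in\Xi\cap Q$. Now
\[ 2\,\EE U_j^2=\EE\,U_j(2Y_j^0-Z)
 =\EE\,U_j(N-Z)+\EE\sum_{x\in\Xi\cap Q}U_j\sigma_j(x)~. \]
Average over $j$. The first term gives zero because $\Av_jU_j$ is
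$\mathcal I$-measurable, and the second because $\beta=0$. Hence $U_j=0$.

\step{3} {\em All multiple overlaps vanish.} We show that, almost surely,
\begin{equation}\label{eq:multi}
\theta(T)=0\quad\text{for every non-empty tuple $T$ of distinct points of }\Xi\cap Q~.
\end{equation}
Otherwise let $k$ be the least length for which this fails. By Step~2 and (P3),
$k\ge3$. Regard a $k$-tuple $T$ as a matrix with $k$ rows. By minimality, a column
$p\in\{0,1\}^k$ occurs in it with frequency
$2^{-k}(1+(-1)^{p_1+\dots+p_k}\theta(T))$.

Suppose that with positive probability some $T$ has $\theta(T)\notin\{0,1\}$.
Then, for some $j$ and $\eps>0$, with positive probability some $T$ has
$|\theta(T)|>\eps$ and $j$-th column $(0,\dots,0,1)$. Translate by $e_j$. We find that
\[ \{(\alpha,\Xi,T') : |\theta(T',y)|>\eps\text{ for some }y\in S_j^2\} \]
has positive $\MM_{k-1}$-measure. These sets are exchangeable in $j$, so some
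triples, of positive total measure, lie in infinitely many of them. This
contradicts Bessel's inequality.

Hence with positive probability some $T$ has $\theta(T)=1$. Apply the same
argument to the column $(0,\dots,0,1,1)$. With positive probability we obtain a
$(k-2)$-tuple $T''$ such that infinitely many $S_j^2$ contain distinct points $y,y'$ with
$\theta(T'',y,y')=1$. Two of these pairs contradict (P4).

\step{4} {\em Moments.} Write $(N)_k=N(N-1)\cdots(N-k+1)$. We prove by induction:
\begin{itemize}
\item[$(a_k)$] $\EE[(N)_k\,|\,\alpha,Z]=Z^k$;
\item[$(b_k)$] $\Av_j\sigma_j(T)Y_j^c=0$ for $c\ge2$ and every non-empty tuple $T$
of at most $k$ distinct points of $\Xi\cap Q$.
\end{itemize}
Both are trivial for $k=0$. For every bounded slow $G\ge0$ and every $c$, the map
$\tau_1$ gives
\begin{equation}\label{eq:tr}
\MM_k[GF^{1,c}]=\MM_k[G\1_{\Omega_1^1}Y_1^c]
=\MM_k[G\1_{\Omega_1^0}Y_1^{c-1}]=\MM_k[GF^{0,c-1}]~.
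\end{equation}

Let $k\ge1$, and assume $(a_k)$ and $(b_{k-1})$. For a $k$-tuple $T$ put
$\Gamma_c=\Av_j\sigma_j(T)Y_j^c$. Expanding
$\1_{\Omega_j^b}=2^{-k}\prod_{x\in T}(1+(-1)^b\sigma_j(x))$ and using
(\ref{eq:avj}), we get
\begin{equation}\label{eq:F}
2^kF^{b,c}=Z/2+(-1)^{bk}\,\Gamma_c\qquad(c\ge2)~.
\end{equation}
For $c\ge3$ both $F^{1,c}$ and $F^{0,c-1}$ are slow and bounded by $Z/2$. By
$(a_k)$, $\MM_k$ is finite on $\{Z\le K\}$. Apply (\ref{eq:tr}) to the indicator of
$\{Z\le K,\ F^{1,c}>F^{0,c-1}\}$, and then with the inequality reversed. It
follows that $F^{1,c}=F^{0,c-1}$, that is, $\Gamma_c=(-1)^k\Gamma_{c-1}$. Hence
$\Gamma_2=\Gamma_4=\cdots$, and by (\ref{eq:multi})
\[ |\Gamma_2|\le\Av_j\Big|\frac1L\sum_{l=1}^LY_j^{2l}-\frac Z2\Big|~. \]
The right-hand side does not depend on $T$, and its expectation tends to zero by
(\ref{eq:avc}). This proves $(b_k)$.

Now let $k\ge0$, and assume $(a_k)$ and $(b_k)$. Then $F^{1,2}=2^{-k-1}Z$, by
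(\ref{eq:avj}) or (\ref{eq:F}). Also $F^{0,1}=2^{-k-1}(N-k)$, by (\ref{eq:multi}).
Taking $c=2$ and $G=g(\alpha,Z)$ in (\ref{eq:tr}) yields
$\EE[G\,Z(N)_k]=\EE[G\,(N)_{k+1}]$, which gives $(a_{k+1})$. The Poisson law is
determined by its moments, so the proposition follows.
\end{proof}

We turn to the theorem, allowing $w$ to be random. By density, it suffices to
prove (\ref{eq:concl}) for $f=g\phi$ with $g$ bounded and continuous. Let
$\zeta_d$ be the difference between its two sides. This is a bounded function of $w$.

\step{5} {\em The limiting object.} Let $a$ be standard Gaussian, and relabel the
coordinates by a uniformly random permutation, with $a$, $w$ and the permutation
independent. Let
\[ \Lambda(a)=\{x\in\ZZ^d : E(x)\in a+n^{-1}I\}~,\qquad N_d=\xi_a(I)~. \]
For $u\in\ZZ^m$ let $N_d(u)$ be the number of points of $\Lambda(a)$ in
$\{u\}\times\{0,1\}^{d-m}$. Given $w$ and the labels, each $x$ lies in $\Lambda(a)$
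with probability at most $2^{-d}\mes I$, so these counts are tight. Every sequence
of dimensions therefore has a subsequence along which $a$, $\zeta_d$ and all
$N_d(u)$ converge jointly in law, to $a$, $\zeta$ and $N(u)$ say. Put $\alpha=(a,\zeta)$.

Since $N(u)=N(u,0)+N(u,1)$, the $N(u)$ are the masses of cylinders under an
integer-valued measure $\Xi$ on $X$, finite on each $B_m$. Invariance under
permutations is clear. Also $\Lambda(a-2w_j)=\Lambda(a)-e_j$, and by (\ref{eq:0})
replacing $a$ by $a-2w_j$ changes the joint law of $a$, $w$ and the labels by
$o(1)$ in total variation. Thus (P1) holds.

The function $t\mapsto\mes(I\cap(I+2t))$ is even, continuous and compactly
supported, with integral $(\mes I)^2/2$. So by (A),
\begin{equation}\label{eq:2nd}
\EE\frac{(N_d)_2}{\phi(a)}
=\EE\sum_{v\ne0\ \mathrm{ternary}}2^{-\ell(v)}\mes\big(I\cap(I+2n\<v,w\>)\big)
\longrightarrow\frac{(\mes I)^2}{2\sqrt\pi}~.
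\end{equation}
Hence $N_d$ is bounded in $L^2$, and (P2) holds.

\step{6} {\em Verification of (P3) and (P4).} Fix $m$, and let $\Lambda_m$ be the
part of $\Lambda(a)$ in $\{-m,\dots,m\}^m\times\{0,1\}^{d-m}$. Distinct points of
$\Lambda_m$ differ by an element of $R_s$, where $s$ depends only on $I$. Write
$\theta_d(T)=d^{-1}\sum_{j\le d}\sigma_j(T)$.

A given $v\in R_s$ can be such a difference $y-x$ only if its entries of modulus
at least $2$ receive labels at most $m$. This has probability
$O_m(d^{-\ell^+(v)})$, and it leaves $O_m(2^{d-\ell(v)})$ choices of $x$. Since
$\theta_d(x,y)=1-2\ell(v)/d+o(1)$, condition (B) implies that, for every $\eps>0$,
\begin{equation}\label{eq:pairs}
\PP\{|\theta_d(x,y)|\le\eps\text{ for all distinct }x,y\in\Lambda_m\}\to1~.
\end{equation}

On this event, suppose that $x,x',y,y'\in\Lambda_m$ are distinct, that $z=x'-x$ and
$z'=y'-y$ are ternary, and that $\theta_d(x,x',y,y')\ge1-2\eps$. Then
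$\ell(z)=d/2+O(\eps d)$, the supports of $z$ and $z'$ differ in $O(\eps d)$ places,
and $\<z,z'\>=O(\eps d)$. So $v=z+z'$ lies in $R_{2s}$, and both $\ell(v)$ and
$\ell^+(v)$ equal $d/4+O(\eps d)$. For small $\eps$, this $v$ is counted in (C). If
$j>m$ and $v_j=\pm2$, then $v$ determines $x_j$. So each $v$ leaves
$O_m(2^{d-(1/4-\eta)d})$ choices of $x$. By (C) and (\ref{eq:pairs}), the
probability that such a quadruple exists tends to zero.

To pass to the limit, let $\theta^L(T)$ be the mean of $\sigma_j(T)$ over
$m<j\le m+L$. Given $w$, $a$ and the coordinates labelled $1,\dots,m$, the set
$\Lambda_m$ is determined, and the next $L$ coordinates are a uniform sample of the
rest. Consider the event that $\#\Lambda_m\le K$ and that $\Lambda_m$ contains a pair with
$|\theta^L|>2\eps$, or a quadruple with ternary differences as above and $\theta^L>1-\eps$. By
Chebyshev's inequality, its probability is at most $C_K/(L\eps^2)+o(1)$. It depends
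on finitely many counts $N_d(u)$, so the bound $C_K/(L\eps^2)$ holds for $\Xi$, with
atoms listed according to multiplicity. Let $L\to\infty$, using Fatou's lemma, and
then $K\to\infty$ and $\eps\to0$. A multiple atom would be a pair with
$\theta=1$. Thus $\Xi$ is a set, and it satisfies (P3) and (P4).

\step{7} {\em The intensity.} By the proposition, $N\sim\mathrm{Pois}(Z)$ given
$(a,\zeta,Z)$. For bounded continuous $g_1$, the central limit theorem gives
$\EE\,g_1(a)N_d\to\mes I\int g_1\phi^2$. As $N_d$ is bounded in $L^2$, it follows that
$\EE[Z|a]=\lambda(a)$. By (\ref{eq:2nd}) and Fatou's lemma,
\[ \EE\frac{Z^2}{\phi(a)}=\EE\frac{(N)_2}{\phi(a)}\le\frac{(\mes I)^2}{2\sqrt\pi}
 =\EE\frac{\lambda(a)^2}{\phi(a)}~. \]
So $\Var(Z|a)=0$, and $Z=\lambda(a)$. Therefore
\[ \EE\zeta_d^2=\EE\Big[\zeta_d\,g(a)\Big(\1\{N_d=k\}
 -e^{-\lambda(a)}\frac{\lambda(a)^k}{k!}\Big)\Big]\longrightarrow0 \]
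along the subsequence. This proves (\ref{eq:concl}).

Finally, consider the event that no $i$ satisfies $0<n(\Phi(E_i)-\Phi(a))\le t$.
Given $w$, its probability is
\[ n^{-1}\sum_{i<n}\big(n(\Phi(E_{i+1})-\Phi(E_i))-t\big)_++o(1)~. \]
For $a$ in a short interval around $a_0$, the event lies between two events
$\{\xi_a((0,t_\pm])=0\}$ with $t_\pm$ close to $t/\phi(a_0)$. By (\ref{eq:concl}), its
probability tends to $e^{-t}$. The sum is convex in $t$, so its right derivative
converges as well. This is (\ref{eq:gaps}). \qed

\section{Proof of Theorem \ref{t:2}}

Since $|W|\asymp\sqrt d$, (\ref{eq:0}) holds. Fix $s$, and let $\rho=s|W|2^{-d}$.
Write $\|\cdot\|$ for the distance to $\ZZ$, and $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$. Put
\[ h(v)=\sum v_j2^{-j}~,\qquad h^*(v)=\sum v_j2^j~, \]
so that $\<v,W\>\equiv h(v)+h^*(v)/q\pmod1$. Call $r\equiv-h^*(v)\pmod q$ the
{\em residue} of $v$. Then
\begin{equation}\label{eq:res}
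\|h(v)-r/q\|\le\rho\qquad(v\in R_s)~.
\end{equation}

Recall that $2$ is a primitive root modulo every power of $5$. Suppose that $r/q$ has
denominator $5^\nu>1$ in lowest terms. Apart from $o(d)$ terms, the sequence
$\{2^jr/q\}$, $j\le d$, then visits all reduced fractions with that denominator equally
often. At most a proportion $5\kappa/2$ of these fractions lie within $\kappa$ of
$\ZZ$. The mean of $2\|\cdot\|$ over them is
\[ \mu_r=\tfrac12+\tfrac52\,25^{-\nu}~, \]
because $\sum_{u\bmod p}\|u/p\|=(p^2-1)/(4p)$ for odd $p$. Set $\mu_0=0$.

For $H=\sum_{j=1}^dH_j2^{-j}$ with $H_j\in\{0,1\}$, let $x$ be uniform in
$\{0,1\}^d$. Define $y\in\{0,1\}^d$ by $h(y)\equiv h(x)+H\pmod1$, and put $z^H=y-x$ and
$D_H=\<z^H,W\>$. Every ternary $z$ with $h(z)\equiv H$ satisfies
\begin{equation}\label{eq:weight}
\PP\{z^H=z\}=2^{-\ell(z)}~.
\end{equation}
The carries $\kappa_j$ of this binary addition are given by
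\begin{equation}\label{eq:carry}
\kappa_d=0~,\qquad
\kappa_{j-1}=\begin{cases}H_j~,&x_j=H_j~,\\ \kappa_j~,&x_j\ne H_j~,\end{cases}
\qquad z_j^H=H_j+\kappa_j-2\kappa_{j-1}~.
\end{equation}
Let $\Delta(H,r)=\sum_{j=1}^d\|2^j(H-r/q)\|$. By the triangle inequality, if
$u\in\ZZ^d$ and $\|2H-2r/q+h(u)\|=O(\rho)$, then
\begin{equation}\label{eq:Delta}
\Delta(H,r)\le\sum|u_j|+O(\log d)~.
\end{equation}

\begin{lemma}\label{l:len}
Uniformly in $H$ and $r$, $|\EE\ell(z^H)-\mu_rd|\le2\Delta(H,r)+o(d)$. Also
$\PP\{|\ell(z^H)-\EE\ell(z^H)|\ge\eps d\}\le2e^{-\eps^2d/18}$.
\end{lemma}

\begin{proof}
The digit $x_j$ is the first binary digit of $\{2^{j-1}h(x)\}$. Hence
$\PP\{z_j^H\ne0\}=2\|2^{j-1}H\|$, which gives the first claim. For the second, reveal
$x_d,\dots,x_1$ in turn. By (\ref{eq:carry}), a change of $x_j$ affects $z^H_{j-i}$,
$i\ge1$, with probability at most $2^{1-i}$. So the martingale increments are bounded by
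$3$, and Azuma's inequality applies.
\end{proof}

\begin{lemma}\label{l:loc}
Let $r\not\equiv0$ and $\Delta(H,r)=O(\log d)$. Then, for large $d$ and some $c=c(M)>0$,
\begin{equation}\label{eq:char}
|\EE\,\ee(tD_H)|\le\exp(-cd\min(1,t^2))~,\qquad|t|\le q/2~.
\end{equation}
Consequently, every atom of $D_H$ has mass $O(1/(q\sqrt d))$.
\end{lemma}

\begin{proof}
By (\ref{eq:carry}), $D_H$ is an affine function of the carries. For $1\le j<d$ the
coefficient of $\kappa_j$ is
\[ \gamma_j=W_j-2W_{j+1}=-M-3\{2^j/q\}+2\delta_j~, \]
where $\delta_j$ is the first binary digit of $\{2^j/q\}$. We claim that, for a small
$c_0=c_0(M)$, at least $c_0d$ indices satisfy
\begin{equation}\label{eq:thin}
\|t\gamma_j\|\ge\omega:=c_0\min(1,|t|)~.
\end{equation}
Suppose not. We have $\gamma_{j+1}-2\gamma_j=M-\delta_j+2\delta_{j+1}$. This takes each
of the values $M$ and $M-1$ with frequency $1/4+o(1)$. So $\|tM\|$ and $\|t(M-1)\|$ are less
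than $3\omega$, and $\|t\|<6\omega<|t|$. The integer $p$ nearest to $t$ therefore satisfies
$0<|p|<q$. For all but $c_0d$ indices, $\|3p2^j/q\|=\|p\gamma_j\|=O_M(c_0)$. But
$q\nmid3p$, so the mean of $\|3p2^j/q\|$ is at least $1/4-o(1)$. This proves the claim.

If $H_{j+1}=\dots=H_{j+L}$, then $\|2^jH\|\le2^{-L}$. For fixed $L$ this happens for at
most $(5\cdot2^{-L}+o(1))d$ indices. Fix $L$ with $5\cdot2^{-L}<c_0/2$. We can then choose
$\asymp d$ disjoint blocks $\{j,\dots,j+L\}$, each satisfying (\ref{eq:thin}) and
containing some $i\ge j+2$ with $H_i\ne H_{j+1}$.

Call such a block {\em open} if $x_j=H_j$, $x_i=H_i$, and $x_l\ne H_l$ for $j+1<l<i$.
The blocks are open independently, each with probability at least $2^{-L}$, and this does
not involve the digits $x_{j+1}$. In an open block $\kappa_j=x_{j+1}$, and no other carry
depends on $x_{j+1}$. Averaging first over these digits gives
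\[ |\EE\,\ee(tD_H)|\le\prod_{\text{blocks}}
 \big(1-2^{-L}(1-|\cos\pi t\gamma_j|)\big)~, \]
which implies (\ref{eq:char}). Finally, $D_H$ takes values in $H+q^{-1}\ZZ$. For $b$ in
this set,
\begin{equation}\label{eq:inv}
\PP\{D_H=b\}=\frac1q\int_{-q/2}^{q/2}\EE\,\ee(t(D_H-b))\,dt~,
\end{equation}
and the bound on the atoms follows.
\end{proof}

\begin{lemma}\label{l:zero}
For every $m$, $\sum2^{-\ell(v)}d^{-\ell^+(v)}\to0$, the sum being over $v\in R_s$ of
residue zero with $\max|v_j|\le m$ and $\ell^+(v)\le m$.
\end{lemma}

\begin{proof}
Fix $k=\ell^+(v)$ and the values of the $k$ entries of modulus at least $2$. Let $u$
have these entries at uniformly random distinct positions $i_1,\dots,i_k$, and zeros
elsewhere. Let $x$ be uniform in $\{0,1\}^d$. The corresponding part of the sum is at most
the expected number of $y\in\{0,1\}^d$ for which $v=y-x+u$ satisfies
\[ v\ne0~,\qquad q\mid h^*(v)~,\qquad h(v)\equiv g2^{-d}\!\!\pmod 1
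 \ \text{ for an integer }|g|\le2^d\rho~. \]
Choose $L$ with $2^{d+1}\rho+1<2^L=O(\sqrt d)$. The last requirement leaves at most two
choices for $y_1,\dots,y_{d-L}$. Since $2^L<q$, divisibility then determines $y$. So
there are at most two such $y$, and it suffices to show that there are none with probability
tending to one.

Fix a large $K$, and consider the windows $[i_p-K,i_p]$, $1\le p\le k$, and $(d-L-K,d]$.
They are disjoint and lie in $[1,d]$ with probability $1-o(1)$. With probability
$1-O_m(2^{-K})-o(1)$, moreover, no carry leaves any of them when
$h(y)\equiv h(x)-h(u)+g2^{-d}$ is computed, for any admissible $g$. Then $v$ is supported in
the windows.

If $k=0$, then $v$ is a non-zero ternary vector on $L+K$ consecutive places. As
$2^{L+K}<q$ for large $d$, we have $q\nmid h^*(v)$.

If $k\ge1$, the first window contributes $2^{i_1-K}J$ to $h^*(v)$. Here
$J=O_{m,K}(1)$ is an integer determined by the digits of $x$ in that window. It is not zero,
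because $v_{i_1}\ne0$ and the preceding entries are ternary. Condition on the contents of
all windows and on $i_2,\dots,i_k$. Then $i_1$ is uniform on $d-o(d)$ places. For each
$g$, divisibility confines $i_1$ to one class modulo the order of $2$ modulo
$q/\gcd(q,J)$. This has probability $O_{m,K}(1/q)$. The sum over $g$ is
$O_{m,K}(\sqrt d/q)=o(1)$. Now let $K\to\infty$.
\end{proof}

\step{1} {\em Condition (C).} Write $v=2z+u$, with $z,u$ ternary and of disjoint
supports. Then $\ell(u)\le2\eta d$ and $|\ell(z)-d/4|\le\eta d$. There are at most
$2^{\eta'd}$ choices of $u$, where $\eta'\to0$ as $\eta\to0$. Given $u$,
(\ref{eq:res}) leaves $O(q\sqrt d)$ values of $H\equiv h(z)$. Write the residue of $v$ as
$2r$ modulo $q$. Then $\Delta(H,r)\le2\eta d+o(d)$ by (\ref{eq:Delta}).

Since $|\mu_r-1/4|\ge1/4$ for all $r$, Lemma~\ref{l:len} gives
$\PP\{|\ell(z^H)-d/4|\le\eta d\}\le2e^{-c_1d}$ for small $\eta$, with an absolute $c_1>0$. By
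(\ref{eq:weight}), the number in (C) is
$O(q\sqrt d\,2^{(1/4+\eta+\eta')d}e^{-c_1d})$. This is small enough when $\eta$ is small.

\step{2} {\em Condition (B).} By Lemma~\ref{l:zero}, we may assume that the residue $r$
is not zero. Write $v=z+u$, where $u$ consists of the entries of modulus at least $2$. As
$\sum_ud^{-\ell(u)}=O_m(1)$, it suffices to bound the sum over $z$ uniformly in $u$. For each
$r$ there are $O(\sqrt d)$ values of $H\equiv h(z)$, and $\Delta(H,r)=O(\log d)$ by
(\ref{eq:Delta}). Each of them contributes at most
\[ \PP\big\{|\ell(z^H)-d/2|\ge\eps d-m~,\ |D_H+\<u,W\>|\le\rho\big\}~. \]
If $\mu_r<1/2+\eps/2$, this is exponentially small by Lemma~\ref{l:len}. There remain
$O_\eps(1)$ values of $r$. Since $2\rho<1/q$, each of them contributes $O(1/q)$ by
Lemma~\ref{l:loc}.

\step{3} {\em Condition (A).} By (\ref{eq:weight}) and Lemma~\ref{l:zero}, the sum in (A) is
\begin{equation}\label{eq:A}
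o(1)+\sum_{r\not\equiv0}\ \sum_{H:\,\|H-r/q\|\le\rho}\PP\{|D_H|\le\rho\}~.
\end{equation}
The inner sum has $2s|W|+O(1)$ terms. In each of them $[-\rho,\rho]$ contains exactly one
point of $H+q^{-1}\ZZ$. By Lemma~\ref{l:loc}, we may discard any $o(q)$ values of $r$.

Clearly $\EE z_j^H=0$. Let $\chi(u)$ be the first binary digit of $\{u\}$. Then
$\EE z^H_jz^H_{j+i}=\psi_i(2^{j-1}H)$ for $i\ge0$, where
\[ \psi_i(t)=\int_0^1\big(\chi(u+t)-\chi(u)\big)
 \big(\chi(2^i(u+t))-\chi(2^iu)\big)\,du~. \]
These functions are continuous. The mean of $\psi_0$ is $1/2$, and the other means are
zero. Also $\psi_i=O(2^{-i})$, since the first factor has at most four jumps and the
second has period $2^{-i}$ and mean zero. In the resulting formula for $\Var D_H$, we may
therefore replace $H$ by $r/q$ at a cost $o(d)$. At the cost of an arbitrarily small multiple of
$d$, we may also truncate the sum over $i$ and replace each $\psi_i$ by a trigonometric
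polynomial with the same mean. For fixed $i$ and $p\ne0$,
\[ \frac1q\sum_{r\bmod q}\Big|\sum_jW_jW_{j+i}\,\ee(p2^{j-1}r/q)\Big|^2
 =O_p(d^2/q)=o(d^2)~, \]
because $q\mid p(2^j-2^{j'})$ for only $O_p(d^2/q)$ pairs. Hence, after discarding $o(q)$
values of $r$, we have $\Var D_H=(1/2+o(1))|W|^2$ uniformly.

Next let $z_j^{(K)}=\EE[z^H_j\,|\,x_l,\ l\le j+K]$, which depends only on the $x_l$ with
$j\le l\le j+K$. By (\ref{eq:carry}), it is within $O(2^{-K/2})$ of $z^H_j$ in $L^2$. For
fixed $K$ the variables $z_j^{(K+1)}-z_j^{(K)}$ are martingale differences in $j$. So
$D_H$ is within $O(2^{-K/2}\sqrt d)$ in $L^2$ of $\sum W_jz_j^{(K)}$, a sum of bounded
$K$-dependent variables. The central limit theorem for such sums shows that $D_H/|W|$
tends in law to $N(0,1/2)$, uniformly over the remaining $H$.

By (\ref{eq:inv}), (\ref{eq:char}) and dominated convergence,
\[ \PP\{|D_H|\le\rho\}=\frac{1+o(1)}{q|W|}\int e^{-\pi^2t^2}dt
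 =\frac{1+o(1)}{q|W|\sqrt\pi}~. \]
Thus (\ref{eq:A}) tends to $2s/\sqrt\pi$. \qed

\section{Some remarks}

\rem For random weights, the Poisson limit is part of the local REM conjecture of Bauke,
Franz and Mertens \cite{BFM}. Borgs, Chayes, Mertens and Nair \cite{BCMN} proved it at a
fixed $a$, for i.i.d.\ weights with finite variance and a density in $L^{1+\eps}$. Our
Example is a counterpart of their theorem in which only $a$ is averaged. Bovier and
Kurkova \cite{BK} treated many other random Hamiltonians, and Concetti and Franchini
\cite{CF} treated randomly thinned configurations. The proofs in \cite{BSS,BCMN,BK}
estimate correlations of every order by averaging over the disorder, which is not
available in Theorem~\ref{t:2}.

\rem The $E_i$ are the energy levels of $d$ non-interacting spins, or of free fermions.
So (\ref{eq:gaps}) is the Berry--Tabor law \cite{BT} for such a system; see \cite{CMM} for
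heuristics and numerical evidence. We know of no earlier explicit weights for which it
has been proved. For sequences modulo one, the first explicit example with Poisson gaps
is due to Lutsko and Technau \cite{LT}. In general, Poisson pair correlation does not imply
Poisson gaps, as the square roots of non-squares modulo one show \cite{EM,EMV}.

\rem The closest precedent for the proposition is the theorem of Janvresse, Roy and de la
Rue \cite{JRR}. For certain infinite measure preserving transformations, it says that
ergodic invariant point processes with moments of all orders are superpositions of shifted
Poisson processes. Identity (\ref{eq:tr}) is a balance of births and deaths, as in Stein's
method of exchangeable pairs \cite{CDM}. Passing to a limit by sampling coordinates is a
standard device of exchangeability theory. The central limit theorem for $D_H$ is a weighted
relative of those known for the binary digit sum \cite{EH}.

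\rem Assumption (P4) cannot be dropped from the proposition. Let
$h_j:\ZZ\to\mathbb F_2^d$ have independent uniform values, as in tabulation hashing, and
replace $\Lambda(a)$ by $\{x:\sum_jh_j(x_j)=0\}$. Any two points belong to this set
independently, each with probability $2^{-d}$. So its limits satisfy (P1)--(P3), with
$\EE N=1$. Yet $N$ is zero or a power of two, and hence is not mixed Poisson. We do not know
whether (C) can be dropped from Theorem~\ref{t:1}.

\rem The proof gives no rate of convergence, and it does not show that the correlation
functions of order three and more converge. Do they converge in the setting of
Theorem~\ref{t:2}? Do (A)--(C) hold for $\eps_j=p_j^{-1/2}$, where $p_j$ is the $j$-th prime?

\end{document}
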